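# A short proof of output feedback tracking for passive bilinear systems

Claude

*Autonomous unpublished manuscript*

*Abstract* This paper gives a short Lyapunov proof of the output feedback tracking theorem of Zare, Aliyari Shoorehdeli, Tavan and Sabahi for passive bilinear systems. As in that theorem, the observer is dissipative, and both the full-information loop and the observer along the reference input are assumed exponentially stable. The small-gain restriction is removed. The errors decay exponentially from every initial condition, at a fixed rate and with an overshoot that depends on the size of the initial error. This dependence is unavoidable, so the original claim of uniform global exponential stability is false if read literally. The same proof covers the adaptive controller under the original boundedness, excitation and Lipschitz hypotheses, with two additions. One is a growth bound, used only if the output matrix depends on the input. The other is an excitation condition for unequal filter poles, without which the statement fails.

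## I. Introduction

Averaged models of power converters are typically bilinear and passive, which leads to simple tracking controllers when the state is measured [2]. Output feedback is harder, because the controller may generate inputs that make the state unobservable. Separation principles for set-point regulation of dissipative systems appear in [3] and [4]. The latter uses LaSalle's principle and a small or state-dependent observer gain. For time-varying references, Zare et al. [1] combine a passivity-based controller with a model-based observer, and with an adaptive observer based on dynamic regressor extension and mixing (DREM). Their main results, Proposition 4 and Corollary 5, assert that the two closed loops are stable for small controller gains. The proofs use a small-gain estimate and several imported lemmas on cascades and perturbed systems, and their gain threshold depends on the initial estimation error. A later note [5] revisits the adaptive observer, but not the closed loop.

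This paper proves both results by one argument, valid for every gain at which the linearized full-information loop is exponentially stable. The idea is to follow the tracking error of the *estimate*. This error obeys the full-information dynamics, perturbed only through signals whose energy the observer bounds for every input. The feedback interconnection can then be analyzed as a cascade, and no small-gain estimate is needed. The tools are Young's inequality and the converse Lyapunov formula for linear systems. No result of [1] is used.

The statements differ from those of [1] in three further respects.

1. The exponential estimate has an overshoot that depends on the size of the initial error. Example 1 shows that this is forced, however small the gain.
2. If the DREM filter poles are unequal, the determinant of the extended regressor is assumed persistently exciting. Example 2 shows that [1, Corollary 5] is false without some such condition.
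3. The regularity of the parametrization used by the adaptive observer is left open in [1]. When the output matrix depends on the input, linear growth is assumed here. This condition is not claimed to be necessary. Without it, Remark 3 gives the small-gain result with a threshold depending on the initial error, as in the proof in [1].

The ingredients have precedents. The coordinates "estimate and estimation error" are those of [4]. Strengthening an energy function by an auxiliary term is the method of [6] and [7], and a combination with a constant weight occurs in [1, Proof 1]. The logarithm in Proof 4 is a standard device for integral input-to-state stability [8].

Section II states the problem. Sections III and IV establish the required estimates for the controller and the observers, and Section V combines them. Section VI contains an application and the counterexamples.

## II. Problem formulation

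The plant is

$$\dot x=[A(u)-D]x+B_0(s)u+Es,\qquad y=C^\top(u)x, \tag{1}$$

where $A(u)=A_0+J(u)$ and $J(u)=\sum_i u_iJ_i$. The matrices $A_0,J_i,D,E$ are constant, $B_0$ and $C$ are globally Lipschitz, and $s$ is a bounded measurable signal. Differential relations hold almost everywhere.

*Definition 1* An *admissible trajectory* is a bounded solution $x_d$ of (1) generated by a bounded input $u_d$.

Fix one, and set $\tilde x=x_d-x$ and $v=u-u_d$. Let $B(t)$ be the bounded matrix defined by $Bv=B_0(s)v+J(v)x_d$. Subtracting the equations for $x_d$ and $x$ gives

$$\dot{\tilde x}=[A(u)-D]\tilde x-Bv. \tag{2}$$

*Definition 2* An error $\zeta$ is *$\mathcal K$-exponentially stable* (KES) if there is $\lambda>0$ such that, for each $r>0$ and some $\gamma_r$,

$$|\zeta(t)|\le\gamma_r|\zeta(t_0)|\exp(-\lambda(t-t_0))\quad\text{whenever }|\zeta(t_0)|\le r,\ \ t\ge t_0\ge0. \tag{3}$$

This implies uniform global asymptotic stability (UGAS). Uniform global exponential stability (UGES) is the case in which $\gamma_r$ is independent of $r$.

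*Definition 3* A signal $\psi$ is *persistently exciting* (PE) if $\alpha I\le\int_t^{t+T_0}\psi\psi^\top\le\beta I$ for some $\alpha,\beta,T_0>0$ and all $t\ge0$.

*Assumption 1* There is $P=P^\top>0$ such that $PA(u)+A^\top(u)P=0$ for all $u$, and $PD+D^\top P\ge0$.

For $K=K^\top>0$, the full-information law of [1] can be written as

$$u_{FI}(x)=u_d+KB^\top P(x_d-x). \tag{4}$$

It turns (2) into

$$\dot{\tilde x}=F(t)\tilde x+J(KB^\top P\tilde x)\tilde x,\qquad F:=A(u_d)-D-BKB^\top P. \tag{5}$$

*Assumption 2* The maps $\Gamma(u)$ and $M(u):=A(u)-\delta D-\Gamma(u)C^\top(u)$ are globally Lipschitz, and for some $P_o=P_o^\top>0$ and all $u$,

$$P_oM(u)+M^\top(u)P_o\le-C(u)C^\top(u). \tag{6}$$

Here $\delta=1$ for the model-based observer and $\delta=0$ for the adaptive one.

*Assumption 3* The linear system $\dot\xi=M(u_d(t))\xi$ is UGES.

*Assumption 4* For the gain $K$ in use, the linear system $\dot\xi=F(t)\xi$ is UGES.

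*Fact 1* Assumptions 1–4 follow from the hypotheses of [1, Proposition 4]. The first three follow from Assumptions 1, 2 and 5 of [1], after scaling $P_o$. For the fourth, [1] assumes that (5) is UGES. Let $\tilde x$ start at $\varrho\xi_0$. Then $\tilde x/\varrho$ satisfies the exponential bound of (5), and as $\varrho\to0$ it converges to the solution of $\dot\xi=F\xi$ starting at $\xi_0$. The bound passes to the limit.

The next assumption concerns only the adaptive controller.

*Assumption 5* For known maps $b,\Omega$ and an unknown constant vector $\theta$, the identity

$$B_0(s)u+Es-Dx=b(y,u,s)+\Omega(y,u,s)\theta \tag{7}$$

holds for all $x$ and $u$. In addition, either $C$ is constant, or $|b|+\|\Omega\|$ is at most a constant times $1+|u|$ for $|y|\le1$.

Identity (7) is Assumption 4 of [1]. The growth bound holds if $b$ and $\Omega$ are globally Lipschitz, like the other maps in the model.

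Below, $c$ denotes positive constants that may change from line to line. They depend on the system, the design and the constants in the hypotheses, but not otherwise on the solution. The notation $f\asymp g$ means $g/c\le f\le cg$.

*Fact 2* [9, Theorem 4.12] Let $\dot\xi=H(t)\xi$ be UGES, with $H$ bounded and transition matrix $\Psi$. Then $S(t)=\int_t^\infty\Psi^\top(\sigma,t)\Psi(\sigma,t)\,d\sigma$ satisfies

$$\xi^\top S\xi\asymp|\xi|^2,\qquad \dot S+H^\top S+SH=-I. \tag{8}$$

The theorem is stated for continuous $H$. The same formula gives (8) almost everywhere for measurable $H$.

The objective is to show that (4) still achieves tracking when $x$ and $\theta$ are replaced by estimates.

## III. Full-information controller

The only property of (4) that is needed is the following robustness estimate.

*Proposition 1* Under Assumptions 1 and 4, there is a function $U(t,e)\asymp|e|^2+|e|^4$ with the following property. Suppose that

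$$\dot e=[A(u_d+v)-D]e-Bv+d,\qquad v=KB^\top Pe+w, \tag{9}$$

and that, for some scalar signal $g\ge0$,

$$|d|\le(1+|v|)g,\qquad |w|\le(1+|e|)g. \tag{10}$$

Then

$$\dot U\le-\tfrac12|e|^2+c(1+U)g^2. \tag{11}$$

*Proof 1* Let $V_c=e^\top Pe$. Assumption 1 and $B^\top Pe=K^{-1}(v-w)$ give

$$\dot V_c\le-2(v-w)^\top K^{-1}v+2e^\top Pd\le-v^\top K^{-1}v+w^\top K^{-1}w+2e^\top Pd. \tag{12}$$

Put $\kappa=1/(2\|K\|)$. By (10) and $c|e||v|g\le\kappa|v|^2+c|e|^2g^2$,

$$\dot V_c\le-\kappa|v|^2+c|e|g+c(1+|e|^2)g^2. \tag{13}$$

Next, let $W_c=e^\top Se$, with $S$ given by Fact 2 for $H=F$. Equation (9) reads $\dot e=Fe+J(v)e-Bw+d$. Hence, by (10) and Young's inequality,

$$\begin{aligned}\dot W_c&\le-|e|^2+c|e|^2|v|+c|e|(1+|e|)g+c|e||v|g\\&\le-\tfrac34|e|^2+c_1V_c|v|^2+c(1+|e|^2)g^2\end{aligned} \tag{14}$$

for a fixed $c_1>0$. Define

$$U=W_c+\frac{c_1}{2\kappa}V_c^2.$$

Adding $c_1V_c/\kappa$ times (13) to (14) cancels the terms in $v$ and leaves

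$$\dot U\le-\tfrac34|e|^2+c|e|^3g+c(1+|e|^4)g^2.$$

Since $c|e|^3g\le\frac14|e|^2+c|e|^4g^2$, this is (11). ∎

## IV. Observer design

The model-based observer of [1] is

$$\dot{\hat x}=[A(u)-D]\hat x+B_0(s)u+Es+\Gamma(u)\big(y-C^\top(u)\hat x\big). \tag{15}$$

Its error is $\bar x=x-\hat x$. For both observers of this section, write

$$e=\tilde x+\bar x,\qquad \eta=C^\top(u)\bar x,$$

and let $q$ collect the remaining estimation errors. For (15), $e=x_d-\hat x$ and $q=0$.

*Proposition 2* Let Assumption 2 hold with $\delta=1$. For every input, the errors of (15) satisfy

$$\dot{\bar x}=M(u)\bar x, \tag{16a}$$

$$\dot e=[A(u)-D]e-Bv+d,\qquad |d|\le c(1+|v|)|\eta|, \tag{16b}$$

and there is a function $V_o$ such that

$$V_o\asymp|\bar x|^2+|q|^2,\qquad \dot V_o\le-|\eta|^2-|q|^2. \tag{16c}$$

*Proof 2* Subtracting (15) from (1) gives (16a). Adding (16a) to (2) gives the equation in (16b), with

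$$d=(1-\delta)D\bar x-\Gamma(u)\eta. \tag{17}$$

Here $\delta=1$, and $\|\Gamma(u)\|\le c(1+|v|)$ because $u_d$ is bounded. By (6), $V_o=\bar x^\top P_o\bar x$ satisfies (16c). ∎

The adaptive observer of [1] uses the regressor $\psi=\Upsilon^\top C(u)$ and reads

$$\begin{aligned}
\dot{\hat z}&=M(u)\hat z+\Gamma(u)y+b, &\dot\Upsilon&=M(u)\Upsilon+\Omega,\\
\dot Y&=-TY+\psi\big(y-C^\top(u)\hat z\big), &\dot\Phi&=-T\Phi+\psi\psi^\top,\\
\dot{\hat\theta}&=\Lambda\operatorname{adj}(\Phi^\top\Phi)\,\Phi^\top(Y-\Phi\hat\theta),\quad &\hat x&=\hat z+\Upsilon\hat\theta.
\end{aligned} \tag{18}$$

The matrices $T,\Lambda>0$ are diagonal, and $\Phi(0)=\Phi^\top(0)>0$ is fixed. The errors are now

$$\bar x=x-\hat z-\Upsilon\theta,\qquad \bar\theta=\theta-\hat\theta,\qquad \epsilon=Y-\Phi\theta,\qquad q=(\bar\theta,\epsilon).$$

*Proposition 3* Let Assumption 2 with $\delta=0$ and Assumption 5 hold. Consider a solution on $[0,\infty)$ along which $\psi$ is PE. If $T$ is not a multiple of $I$, assume also that $\det\Phi$ is PE. Then (16a)–(16c) hold.

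*Proof 3* By (7), $\dot x=M(u)x+\Gamma(u)y+b+\Omega\theta$. This gives (16a), and hence (17). To obtain (16b), it remains to check that

$$|D\xi|\le c(1+|u|)\,|C^\top(u)\xi|\quad\text{for all }\xi,u.$$

If $C$ is constant, (7) shows that $\ker C^\top\subset\ker D$, which suffices. Otherwise, (7) and the growth bound give $|D\xi|\le c(1+|u|)$ whenever $|C^\top(u)\xi|\le1$, and the claim follows by scaling $\xi$.

For (16c), note that $y-C^\top(u)\hat z=\eta+\psi^\top\theta$. Therefore

$$\dot\epsilon=-T\epsilon+\psi\eta,\qquad \dot{\bar\theta}=-(\det\Phi)^2\Lambda\bar\theta-\Lambda\operatorname{adj}(\Phi^\top\Phi)\,\Phi^\top\epsilon. \tag{19}$$

Let $\tau$ be the least diagonal entry of $T$, and define $N$ by $\dot N=-\tau N+1+\|\psi\|^2$, $N(0)=1$. The upper PE bound shows that $\Phi$ is bounded and $N\asymp1$. Completing a square gives

$$\frac{d}{dt}\frac{|\epsilon|^2}{N}\le-\tau\frac{|\epsilon|^2}{N}+2\frac{|\epsilon|\|\psi\|}{N}|\eta|-\frac{|\epsilon|^2\|\psi\|^2}{N^2}\le-\tau\frac{|\epsilon|^2}{N}+|\eta|^2.$$

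If $T=\tau I$, variation of constants gives $\Phi(t)\ge\alpha\exp(-\tau T_0)I$ for $t\ge T_0$, as is well known [10]. Thus $\det\Phi$ is PE in all cases, and the diagonal system $\dot\xi=-(\det\Phi)^2\Lambda\xi$ is UGES. Fact 2 and (19) provide $W_\theta\asymp|\bar\theta|^2$ with $\dot W_\theta\le-\frac12|\bar\theta|^2+c|\epsilon|^2$. Now

$$V_o=2W_\theta+a_1|\epsilon|^2/N+a_2\,\bar x^\top P_o\bar x$$

satisfies (16c) if first $a_1$ and then $a_2$ is chosen large. ∎

## V. Output feedback controller design

*Proposition 4* Let Assumptions 1–4 hold with $\delta=1$, and close the loop with (15) and $u=u_{FI}(\hat x)$. Then all solutions exist for all future time and are bounded, and $(\tilde x,\bar x)$ is KES. In particular, under the hypotheses of [1, Proposition 4], this holds for every $K=K^\top>0$.

*Proof 4* The argument uses only Assumptions 1–4, the relations (16), and

$$v=KB^\top Pe+w,\qquad |w|\le\ell(|q|)(1+|e|)|q|, \tag{20}$$

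with $\ell$ nondecreasing. In the present case $w=0$.

Put $\zeta=(e,\bar x,q)$ and $h=|\eta|^2+|q|^2$, so that $\dot V_o\le-h$. Suppose that $|\zeta(t_0)|\le r$, and let $c_r$ denote constants that may also depend on $r$.

*Boundedness.* By (16c), $|\bar x|+|q|\le c_r$. By (16b) and (20), Proposition 1 applies with $g=c_r\sqrt h$, so

$$\dot U\le-\tfrac12|e|^2+c_r(1+U)h. \tag{21}$$

Hence $\log(1+U)+c_rV_o$ is nonincreasing. It follows that $U\le c_r$, so the solution is bounded and exists for all $t\ge t_0$.

*Decay.* Let $W_o\asymp|\bar x|^2$ be the quadratic form given by Fact 2 for $H=M(u_d)$. Since $M$ is Lipschitz and $|\bar x|\le c_r$,

$$\dot W_o\le-|\bar x|^2+c|v||\bar x|^2\le-\tfrac12|\bar x|^2+c_r|v|^2. \tag{22}$$

By boundedness, (20) gives $|v|^2\le c_r(|e|^2+h)$. Therefore

$$\dot W_o\le-\tfrac12|\bar x|^2+c_r(|e|^2+h),\qquad \dot U\le-\tfrac12|e|^2+c_rh,\qquad \dot V_o\le-h.$$

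Set $L=W_o+a_1U+a_2V_o$, choosing first $a_1$ and then $a_2$ large, depending on $r$. Along the solution,

$$\dot L\le-\tfrac12|\zeta|^2,\qquad |\zeta|^2/c\le L\le c_r|\zeta|^2.$$

Thus $|\zeta(t)|\le\mu_r|\zeta(t_0)|\exp(-\lambda_r(t-t_0))$ for some $\mu_r,\lambda_r>0$.

After a time $t_r$ that depends only on $r$, this bound is at most $\min\{1,|\zeta(t_0)|\}$, and from then on the estimate for $r=1$ applies. This gives (3) with $\lambda=\lambda_1$ and $\gamma_r=\max\{\mu_r,\mu_1\}\exp(\lambda_1t_r)$. Since $\tilde x=e-\bar x$, the proof is complete. ∎

*Remark 1* With $e=\tilde x$ and $\bar x=q=0$, the same proof shows that the full-information loop (5) is KES under Assumptions 1 and 4.

In the adaptive case the law (4) depends on the parameter, and is written $u_{FI}(x,\theta)$.

*Corollary 5* Let Assumptions 1–5 hold with $\delta=0$, and close the loop with (18) and $u=u_{FI}(\hat x,\hat\theta)$. Consider the solutions on $[0,\infty)$ along which, with given constants:

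- $\Upsilon$ is bounded and $\psi$ is PE;
- $T$ is a multiple of $I$, or $\det\Phi$ is PE;
- with $x^*=\hat z+\Upsilon\theta$ and a nondecreasing function $\ell_0$,

$$|u_{FI}(\hat x,\hat\theta)-u_{FI}(x^*,\theta)|\le\ell_0(|\bar\theta|)(1+|x^*|)|\bar\theta|. \tag{23}$$

Then all closed-loop states are bounded, and $(\tilde x,\bar x,\bar\theta,\epsilon)$ is KES, hence UGAS, uniformly over these solutions. No smallness of $K$ is required.

*Proof 5* Proposition 3 gives (16). Since $x^*=x_d-e$, one has $u_{FI}(x^*,\theta)=u_d+KB^\top Pe$, so (23) gives (20). Proof 4 now applies. The states $\hat z=x^*-\Upsilon\theta$ and $Y=\Phi\theta+\epsilon$ are bounded because $\Upsilon$ and $\Phi$ are. ∎

*Remark 2* For $K=kK_0$, the hypothesis on the control law in [1, Corollary 5] is

$$|u_{FI}(x,\theta)-u_{FI}(\hat x,\hat\theta)|\le b_0k|\bar x|+b_1|\bar\theta|. \tag{24}$$

Its special case $x=x^*$, that is $\bar x=0$, already implies (23). Moreover, for bounded $\Upsilon$, (23) is automatic whenever the coefficients of the affine map $u_{FI}(\cdot,\theta)$ are locally Lipschitz in $\theta$, uniformly in time.

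*Remark 3* Suppose that the growth bound in Assumption 5 is dropped, and that (23) is replaced by (24) along the solution only. Exponential decay then still holds for $|\bar x(0)|\le r_0$ and $k<\kappa_\star(r_0)$.

Indeed, (16a) and (16c) remain valid. Take $e=\tilde x$, $d=0$ and $w=u-u_{FI}(x,\theta)$. By (6), $|\bar x|\le cr_0$. Then (12) and the computation in (22) give, with $c$ independent of $k$,

$$k\dot V_c\le-|v|^2/c+ck^2|\bar x|^2+c|\bar\theta|^2,\qquad \dot W_o\le-\tfrac12|\bar x|^2+cr_0^2|v|^2.$$

For small $kr_0$ and large $a$, the function $V_o'=4(W_o+c^2r_0^2kV_c)+aV_o$ therefore satisfies $\dot V_o'\le-|\bar x|^2-|q|^2$. Proof 4 applies with $V_o'$ in place of $V_o$, with $h=|\bar x|^2+|q|^2$, and with $g=|w|\le c\sqrt h$.

## VI. Examples

### A. Periodic references and the rectifier

For periodic data, Assumptions 3 and 4 are easy to check.

*Fact 3* Suppose that a fixed positive definite quadratic form is nonincreasing along a periodic linear system. If the system is not UGES, the form is constant along some nonzero solution.

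To see this, take a complex Floquet solution whose multiplier has modulus at least one. The forms of its real and imaginary parts are nonincreasing, while their sum does not decrease over a period. Both are therefore constant.

Define $Q$ by $QQ^\top=\frac12(PD+D^\top P)+PBKB^\top P$. Then $\dot V_c=-2|Q^\top\xi|^2$ along any solution $\xi$ of (5) or of its linearization. Proposition 1 of [1] assumes that $Q$ is PE, with the proviso that solutions of (5) with $Q^\top\xi\equiv0$ satisfy $\dot\xi\to0$.

If $x_d,u_d,s$ have a common period, these conditions imply Assumption 4. Otherwise, Fact 3 gives a solution of the linearization with $V_c$ a positive constant and $Q^\top\xi\equiv0$. It also solves (5), because $B^\top P\xi\equiv0$. Hence $\dot\xi\to0$, and

$$\alpha|\xi(t)|^2\le\int_t^{t+T_0}\big|Q^\top(\sigma)\big(\xi(t)-\xi(\sigma)\big)\big|^2d\sigma\to0,$$

a contradiction.

The rectifier of [1], with the input constraint ignored, is

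$$L_0\dot x_1=-ux_2+E_0\sin\omega t,\qquad C_0\dot x_2=ux_1-Gx_2,\qquad y=x_2.$$

Take $\Gamma=(\gamma_1u,\gamma_2)^\top$ with $\gamma_1>-1/L_0$ and $\gamma_2>0$. Assumptions 1 and 2 hold with $P=\operatorname{diag}(L_0,C_0)$ and with $P_o$ a multiple of $\operatorname{diag}(L_0/(1+\gamma_1L_0),C_0)$.

Consider any periodic admissible trajectory with $x_{2d}>0$, which forces $u_d\not\equiv0$. In both linear systems, constant energy implies $\xi_2\equiv0$. For $F$ it also implies $x_{2d}\xi_1\equiv0$. For $M(u_d)$ it implies that $\xi_1$ is constant and $u_d\xi_1\equiv0$. In either case $\xi=0$. By Fact 3, Proposition 4 applies for every $K>0$.

### B. Counterexamples

*Example 1 (KES cannot be replaced by UGES in Proposition 4).* Let

$$\dot x=u,\qquad y=C(u)x,\qquad \Gamma(u)=C(u)=\max\{0,1-|u|\},\qquad x_d=u_d=0.$$

Here $M=-C^2$, and (5) is $\dot{\tilde x}=-K\tilde x$. All hypotheses of [1, Proposition 4] hold.

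The control $u=-K\hat x$ satisfies $\dot u=-K(u+C(u)^2\bar x)$, so the interval $|u|\le1$ is invariant. Starting from $\hat x(0)=0$ and $x(0)=R$, one obtains $x(R/2)\ge R/2$. Since $R$ is arbitrary, the loop is not UGES for any $K>0$.

*Example 2 (unequal filter poles).* Let $T=\operatorname{diag}(1,1,2,2)$ and $(f_1,\dots,f_4)=(\cos,\sin,\cos,\sin)$. Let $\psi$ be the $4\times2$ matrix with rows $(f_j,\dot f_j+T_jf_j)$. Consider

$$\dot x=u+\Omega\theta,\qquad y=x\in\mathbb R^2,\qquad \Omega=\dot\psi^\top+\psi^\top,$$

with $s=(\cos t,\sin t)$, $\Gamma=I$, $x_d=0$ and $u_d=-\Omega\theta$. If $\Upsilon(0)=\psi^\top(0)$, then $\Upsilon=\psi^\top$, so the regressor is $\psi$. Its rows form a basis of the $\mathbb R^2$-valued sinusoids of unit frequency. Hence $\psi$ is PE, and all hypotheses of [1, Corollary 5] hold.

For each $t$ there is $\nu\ne0$ with $\psi^\top(\sigma)\nu=(\cos(\sigma-t),\sin(\sigma-t))^\top$ for all $\sigma$. The periodic solution $\Phi_*$ of the $\Phi$-equation satisfies

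$$(\Phi_*(t)\nu)_j=\int_{-\infty}^t\frac{d}{d\sigma}\Big[\exp\big(T_j(\sigma-t)\big)f_j(\sigma)\sin(\sigma-t)\Big]d\sigma=0.$$

So $\det\Phi_*\equiv0$, and $\det\Phi$ decays exponentially for every $\Phi(0)$. If $\bar x(0)=0$, $\epsilon(0)=0$ and $\bar\theta(0)\ne0$, then (19) shows that $\bar\theta$ has a nonzero limit, whatever the gain.

*Example 3 (excitation of $Q$ does not replace Assumption 4).* Let $J_0$ be the rotation of the plane by $\pi/2$. Take $P=I$, $D=0$, $E=0$, $x_d=0$, $u_d=0$, and $B_0(s)=s=(\cos\phi,\sin\phi)^\top$ with $1\le\dot\phi\le2$. Then $Q$ is PE.

(a) If $A(u)=J_0$ and $\phi=t$, then $\tilde x=J_0s$ solves (5) for every $K$. This contradicts the high-gain assertion of [1, Proposition 1].

(b) Keep $A(u)=J_0$, and let $\dot\phi=1$ on longer and longer intervals, separated by unit intervals on which $\dot\phi=2$. Only the zero solution has $Q^\top\tilde x\equiv0$, so the proviso holds. Yet $J_0s$ solves (5) on each long interval, so there is no uniform decay. Periodicity therefore cannot simply be omitted in Section VI-A.

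(c) If $A(u)=uJ_0$ and $\phi=t$, the data are periodic and the proviso holds. With $\rho=(J_0s)^\top\tilde x$, system (5) becomes

$$\dot v=K\big(\rho(1-v)-v\big),\qquad \dot\rho=-v(1-v)/K.$$

Starting from $v=0$ and $\rho=R>0$, one has $0\le v\le1$ while $\rho\ge0$. Hence $\rho(2KR)\ge R/2$ for every $R$. Thus KES cannot be replaced by UGES in Remark 1 either.
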